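# Computational relative entropy and polynomial space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative entropy is the best error exponent in asymmetric hypothesis testing. The computational relative entropy of Meyer et al. is the best exponent available to polynomial-size circuits. For efficiently preparable states, the two are known to differ under cryptographic assumptions. We determine exactly when they can differ. Throughout, circuits are non-uniform, and a *gap* is an inverse-polynomial difference at infinitely many system sizes, for a pair whose max-relative entropy is polynomially bounded. Our main theorem is that some efficiently preparable pair has a gap if and only if $\mathsf{PSPACE}\not\subseteq\mathsf{BQP/poly}$. Under this worst-case assumption, optimal testing is already hard for a product state against a maximally mixed state with one randomly placed five-qubit defect, and an encoded version survives constant local noise. Cryptography governs a narrower regime. For efficiently preparable pairs with logarithmic max-relative entropy, and for efficiently preparable states tested against maximally mixed or Gibbs states, a gap exists if and only if infinitely-often EFI pairs do. For classically samplable distributions, a gap exists if and only if $\mathsf{NP}$ is hard on average for errorless circuits.

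---

The relative entropy owes its place in information theory to Stein's lemma: it is the rate at which repeated observations rule out a false hypothesis [1]. The lemma says nothing about the cost of the measurement. Meyer, Raza, Rizzo, Leone, Jerbi and Eisert [2] made this cost part of the definition. Their computational relative entropy $\underline D$ allows polynomially many copies and gates, and they derive a computational information theory from it.

A basic question about such a theory is when it differs from the old one. For states of exponential complexity it does so unconditionally. For efficiently preparable states, Ref. [2] obtains a separation from quantum-hard injective one-way functions. This leaves open whether cryptography causes the separation or is only a convenient way to exhibit it.

In this work, we settle the question. The weakest assumption under which Stein's exponent is out of reach for some efficiently preparable pair is that polynomial space has no polynomial-size quantum circuits. This worst-case assumption is not known to imply any cryptography, or even the hardness of $\mathsf{NP}$. If it fails, optimal tests are efficient for all efficiently preparable pairs with polynomially bounded max-relative entropy.

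The reason is that an error exponent is a statement about exponentially small probabilities. To distinguish $\rho$ from $\sigma$, a circuit only has to handle the bulk of $\sigma$. To attain Stein's exponent, it must also resolve exponentially small eigenvalues of $\sigma$, and these can encode an exponentially long computation. When polynomial precision suffices, or when $\log\sigma$ is a local Hamiltonian, this effect disappears and the obstruction is exactly cryptographic.

### Related works

The single-shot quantity behind $\underline D$ is due to Munson et al. [3]. Related divergences and cryptographic separations appear in Ref. [4].

Classically, gaps in total variation distance and in entropy are equivalent to one-way functions [5]. The quantum counterpart is the EFI pair [6]. Cavalar et al. [7] relate EFI pairs to states that only appear to have high entropy, which is the closest precedent for Theorem 3(iii). The absence of quantum cryptography is also known to make state verification efficient [8], and compression and decoding have been tied to Uhlmann transformations [9]. These results do not address exponentially small testing errors.

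In statistics, Moitra and Wein [10] obtain exact error trade-offs for efficient tests under an average-case conjecture. Blanc et al. [11] base sample–time trade-offs in learning on worst-case hardness.

Our hard instance combines a clock Hamiltonian with an exponentially small spectral gap [12], Bennett's reversible simulation [13], and hardness amplification [14]. For the opposite direction we use the recent unitary synthesis construction of OpenAI [15], whose theorem leaves the complexity of the oracle unspecified. Unitary synthesis is studied in connection with polynomial space in Refs. [16, 17]. We derive the polynomial-space, exponentially precise version that we need and claim no priority for that lemma. The tests in the cryptographic regime use position-based coding and convex splitting [18].

## I. Technical contributions

We use the circuit model of Ref. [2]. Circuits are non-uniform and consist of arbitrary two-qubit gates. All states act on $\operatorname{poly}(n)$ qubits, and we usually drop the index $n$. A state has *polynomial complexity* if it is a marginal of the output of a polynomial-size circuit. Logarithms are natural.

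### A. Gaps

The computational relative entropy is

$$
\underline D(\rho\|\sigma):\simeq\underset{\epsilon\to0}{\underline{\lim}}\ \underset{\ell\to\infty}{\underline{\lim}}\ \underset{k\to\infty}{\underline{\liminf}}\ \frac1{n^k}D_h^\epsilon\big(\rho^{\otimes n^k}\,\|\,\sigma^{\otimes n^k};n^{k\ell}\big). \tag{1}
$$

Here $e^{-D_h^\epsilon(\cdot\|\cdot;G)}$ is the least type II error of a $G$-gate test with type I error at most $\epsilon$. The limits refer to the eventual domination order $\le^*$. Appendix A recalls the two properties of them that we use.

**Definition.** A pair $(\rho,\sigma)$ is *regular* if $D_{\max}(\rho\|\sigma)\le\operatorname{poly}(n)$, that is, $\rho\le e^{\operatorname{poly}(n)}\sigma$. A regular pair has *no gap*, written $\underline D\simeq D$, if

$$\underline D(\rho\|\sigma)\ge^*D(\rho\|\sigma)-n^{-c}\quad\text{for every }c.$$

Otherwise it has a *gap*.

Regularity guarantees that an unbounded observer attains $D$ with polynomially many copies (Lemma A.1), so that a gap is caused by computation alone. Some condition of this kind is needed. The qubit states $\operatorname{diag}(1-2^{-n},2^{-n})$ and $\operatorname{diag}(1,0)$ have $D=\infty$, but polynomially many copies cannot tell them apart.

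We say that $\underline D\le u$ *on* an infinite set $I\subseteq\mathbb N$ if $\underline D$ is eventually dominated by the function equal to $u$ on $I$ and to $\infty$ elsewhere.

### B. Gaps and polynomial space

**Theorem 1 (Main theorem).** *The following are equivalent.*

1. $\mathsf{PSPACE}\not\subseteq\mathsf{BQP/poly}$.
2. *Some regular pair of polynomial complexity has a gap.*
3. *For every $c>0$, some regular pair of polynomial complexity has $D\ge n^c$, while $\underline D\le n^{-c}$ on an infinite set.*
4. *For every $\gamma>0$, some pair of polynomial complexity with $D_{\max}\le^* n^\gamma$ has a gap.*

Thus a single inverse-polynomial gap implies gaps of every polynomial size. It also follows that an unconditional separation for regular pairs of polynomial complexity would prove a superpolynomial circuit lower bound for $\mathsf{PSPACE}$.

### C. A simple hard pair

The hardness does not require states that look random or are hard to describe.

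**Theorem 2 (Hard pair).** *For every language $\mathcal L\in\mathsf{PSPACE}$ there is an explicit pair $(\rho,\sigma)$ of polynomial complexity on $N=\operatorname{poly}(n)$ qubits with the following properties.*

1. *$\rho$ is a product of single-qubit states, each equal to $|0\rangle$, $|1\rangle$, $|+\rangle$, $|-\rangle$ or $\mathbb I/2$.*
2. *$\sigma$ is a uniform mixture of at most $N$ states. Each is a state of at most five qubits tensored with the maximally mixed state.*
3. *The projector $P$ onto $\ker\sigma$ satisfies $\operatorname{Tr}[P\rho]\ge1/(4N)$.*
4. *If $\mathcal L\notin\mathsf{BQP/poly}$, then on some infinite set $I$ the state $\rho$ is computationally indistinguishable from a state $\tilde\rho\le2^{3N}\sigma$. In particular, $\underline D(\rho\|\sigma)\le3N$ on $I$.*

By property 3, an unbounded observer achieves type I error $\epsilon$ and *zero* type II error with $\lceil4N\log(1/\epsilon)\rceil$ copies. This pair is not regular. Mixing an exponentially small amount of $\rho$ into $\sigma$ makes it so.

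### D. Where cryptography enters

An *EFI pair* consists of two states of polynomial complexity that, on some infinite set, have trace distance $1-\operatorname{negl}(n)$ and are computationally indistinguishable. This is the non-uniform, infinitely-often form of the notion in Ref. [6].

A *Gibbs state* is a state $e^{-H}/\operatorname{Tr}e^{-H}$, where $H$ is a sum of polynomially many $O(1)$-qubit terms of polynomially bounded norm. It need not have polynomial complexity.

**Theorem 3 (The cryptographic regime).** *The following are equivalent.*

(i) *EFI pairs exist.*

(ii) *Some pair of polynomial complexity with $D_{\max}\le O(\log n)$ has a gap.*

(iii) *Some state $\rho$ of polynomial complexity has a gap against the maximally mixed state $\omega$.*

(iv) *Some state $\rho$ of polynomial complexity has a gap against a Gibbs state.*

The absence of EFI pairs only supplies measurements with inverse-polynomial error, whereas an exponent requires exponentially small error. We bridge this by encoding a random message with the unknown state and asking a decoder to recover it. Under $\sigma$ the encoding carries no information, so the type II error is small however the decoder behaves.

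## II. Applications

### A. Noisy states

The exact kernel in Theorem 2 is not essential.

**Corollary 4 (Constant noise).** *Assume $\mathsf{PSPACE}\not\subseteq\mathsf{BQP/poly}$, and fix $0<p\le1/100$ and $\gamma>0$. There is a pair of polynomial complexity on $M=\operatorname{poly}(n)$ qubits with the following property. After every qubit is depolarized independently with probability $p$, the pair has $D\ge^*M^{1-\gamma}$, while $\underline D\le M^\gamma$ on an infinite set.*

### B. Computational entropy and free energy

The computational entropy of Ref. [2] is $\underline S(\rho)\simeq\log\dim(\rho)-\underline D(\rho\|\omega)$. By Theorem 3, it agrees with the von Neumann entropy on all states of polynomial complexity exactly when EFI pairs do not exist. The same holds for the free energy, understood as the relative entropy to a Gibbs state.

Theorem 3 also shows that item 3 of Theorem 1 cannot be improved without cryptography. If a regular pair of polynomial complexity has $D\ge1$ and negligible $\underline D$ on an infinite set, then EFI pairs exist (Remark D.3).

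### C. Classical distributions

A distribution is *samplable* if a polynomial-size Boolean circuit generates it from uniform bits. The inclusion $\mathsf{DistNP}\subseteq\mathsf{AvgBQP/poly}$ says that every $\mathsf{NP}$ problem has errorless quantum heuristics under every samplable distribution. Appendix E gives the precise definition.

**Theorem 5 (Classical distributions).** *Some regular pair of samplable distributions has a gap if and only if $\mathsf{DistNP}\not\subseteq\mathsf{AvgBQP/poly}$. The same equivalence holds when both tests and heuristics are classical circuits.*

## III. Conclusions and outlook

We have identified the assumption that separates the computational relative entropy from the relative entropy. For regular pairs of polynomial complexity it is the worst-case hardness of polynomial space. For samplable distributions it is the errorless average-case hardness of $\mathsf{NP}$. For entropy, free energy and logarithmic $D_{\max}$ it is the existence of quantum cryptography.

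*The intermediate regime.* Theorems 1 and 3 place the transition between $D_{\max}=O(\log n)$ and $D_{\max}=n^\gamma$. We do not characterize the range in between.

*Uniform tests.* Our reductions use classical advice. It would be interesting to know whether a uniform version of $\underline D$ is tied in the same way to $\mathsf{BQP}\ne\mathsf{PSPACE}$.

*Other derived quantities.* Our hard pair is not of the form $(\rho_{AB},\rho_A\otimes\rho_B)$, and it does not address symmetric testing. The corresponding assumptions for the mutual information and the Chernoff exponent remain to be found.

---

# Supplementary Material

| Notation | Meaning |
|---|---|
| Test of size $s$ | An effect $\Lambda$ on $m\le s$ copies, realized with at most $s$ gates |
| $\alpha$, $\beta$ | The errors $1-\operatorname{Tr}[\Lambda\rho^{\otimes m}]$ and $\operatorname{Tr}[\Lambda\sigma^{\otimes m}]$ |
| Exponent | $-\frac1m\log\beta$ |
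| $\rho\approx_c\tilde\rho$ on $I$ | For every polynomial $s$ and all large $n\in I$, tests of size $s(n)$ distinguish the states with advantage at most $1/s(n)$ |
| $\omega$ | The maximally mixed state |

## Appendix A: Limits, tests and finite-size bounds

Let $\mathsf r_{\epsilon,\ell,k}(n)$ be the expression under the limits in Eq. (1). The limits of Ref. [2] are order limits in a completion of $\le^*$, and $\mathsf r$ is monotone in $\epsilon$ and $\ell$. We need only two consequences.

* **(U)** If $\mathsf r_{1/2,\ell,k}\le^*u$ for all $\ell$ and all large $k$, then $\underline D\le^*u$.
* **(L)** If for every $\epsilon$ there is an $\ell$ with $\mathsf r_{\epsilon,\ell,k}\ge^*u$ for all large $k$, then $\underline D\ge^*u$.

We begin with standard estimates for unbounded observers.

**Lemma A.1 (Finite-size Stein bounds).** *Let $\rho\le e^L\sigma$ with $L\ge1$, and write $D=D(\rho\|\sigma)$.*

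(i) *Let $0<\delta\le1$, $\lambda=e^{m(D-\delta)}$ and $\Delta=\rho^{\otimes m}-\lambda\sigma^{\otimes m}$. The projector onto the positive part of $\Delta$ satisfies*
$$\alpha+\lambda\beta=1-\operatorname{Tr}\Delta_+\le e^{-m\delta^2/(24L^2)}.$$

(ii) *Every effect on $m$ copies with $\alpha\le3/4$ has exponent at most $D+9L/\sqrt m$.*

*Proof.* Let $(r_i,e_i)$ and $(s_j,f_j)$ be the eigenpairs of $\rho$ and $\sigma$. Following Ref. [19], let $X=\log(r_i/s_j)$ with probability $r_i|\langle e_i|f_j\rangle|^2$. Then

$$\mathbb EX=D,\qquad\mathbb Ee^{-X}\le1,\qquad\mathbb Ee^X=\operatorname{Tr}[\rho^2\sigma^{-1}]\le e^L.$$

Jensen's inequality gives $\mathbb Ee^{|X|/L}\le(2e^L)^{1/L}\le6$. Expanding the exponential, we obtain for $|t|\le1/L$

$$\operatorname{Tr}[\rho^{1+t}\sigma^{-t}]=\mathbb Ee^{tX}\le1+tD+6t^2L^2\le e^{tD+6t^2L^2}.$$

For (i), the inequality of Ref. [20] gives $1-\operatorname{Tr}\Delta_+\le\lambda^t\operatorname{Tr}[\rho^{1-t}\sigma^t]^m$ for $0\le t\le1$. Take $t=\delta/(12L^2)$.

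For (ii), data processing for the Petz divergence of order $1+t\le2$ gives $4^{-1-t}\beta^{-t}\le e^{m(tD+6t^2L^2)}$. Take $t=1/(L\sqrt m)$. ∎

The next lemma is the computational smoothing of Ref. [2], restricted to an infinite set.

**Lemma A.2 (Smoothing).** *If $\rho\approx_c\tilde\rho$ on $I$ and $(\tilde\rho,\sigma)$ is regular, then $\underline D(\rho\|\sigma)\le D(\tilde\rho\|\sigma)+n^{-c}$ on $I$ for every $c$.*

*Proof.* For large $n\in I$, a polynomial-size test on $n^k$ copies with $\alpha\le1/2$ accepts $\tilde\rho^{\otimes n^k}$ with probability at least $1/4$. Apply Lemma A.1(ii) to $(\tilde\rho,\sigma)$ with $k$ large, and then (U). ∎

**Lemma A.3 (Gaps and tests).** *Let $(\rho,\sigma)$ be regular.*

(i) *Suppose that for every $c$ there are polynomial-size tests with $\alpha\le n^{-c}$ and exponent at least $D-n^{-c}$ for all large $n$. Then there is no gap.*

(ii) *Suppose there is no gap. Then for every $c$ there are polynomial-size tests on at least $n^c$ copies with $\alpha\le1/2$ and exponent at least $D-n^{-c}$ for all large $n$.*

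*Proof.* (i) Fix $\epsilon$, put $\delta=n^{-c}$ and $\eta=\delta/\epsilon$, and let the given test use $m$ copies. Run it on $t=\lfloor n^k/m\rfloor$ blocks and accept if at most $\eta t$ blocks reject. For large $k$ this takes at most $n^{2k}$ gates.

Markov's inequality bounds the type I error by $\epsilon$. For $\eta\le1/2$, the type II error is at most $e^{th_2(\eta)}\beta^{(1-\eta)t}$, where $h_2$ is the binary entropy. Hence

$$\mathsf r_{\epsilon,2,k}\ge^*(1-m/n^k)(1-\eta)(D-\delta)-h_2(\eta).$$

Since $D\le\operatorname{poly}(n)$ and $c$ is arbitrary, (L) proves the claim.

(ii) Suppose the conclusion fails for some $c$. Choose $n_1<n_2<\cdots$ such that no test of size $n_j^j$ has the required properties at $n_j$. By (U), $\underline D\le D-n^{-c}$ on $\{n_j\}$. This contradicts $\underline D\ge^*D-n^{-c-1}$. ∎

## Appendix B: Separations from worst-case hardness

### A function that is hard on average

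The following lemma is standard for classical circuits [14]. We include the proof to show that it holds for quantum circuits.

**Lemma B.1 (Hardness amplification).** *For every $\mathcal L\in\mathsf{PSPACE}$ there are Boolean functions $f_n$ on $\operatorname{poly}(n)$ bits, computable in polynomial space, with the following property. A size-$s$ circuit whose $\pm1$ output has correlation $\eta\ge e^{-n}$ with $(-1)^{f_n}$ on uniform inputs yields a circuit of size $\operatorname{poly}(n,s,1/\eta)$ that decides $\mathcal L$ on all inputs of length $n$.*

*Proof.* Let $\mathbb F$ be a field of size $2^w\ge n+2$, where $w=O(\log n)$ is a power of two. Let $\hat{\mathcal L}:\mathbb F^n\to\mathbb F$ be the multilinear extension of the indicator of $\mathcal L$. For $y=(z,i)$, let $\chi(y)=\pm1$ encode the $i$th bit of $\hat{\mathcal L}(z)$. Put $\delta=1/(10(n+1)w)$ and $t=2n/\delta$, and define

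$$(-1)^{f(y_1,\dots,y_t)}=\prod_{j}\chi(y_j).$$

This function is computable in polynomial space.

Let $A(y_1,\dots,y_t)$ be the mean output of the circuit, and set

$$A_j(y_1,\dots,y_j)=\mathbb E_{y_{>j}}\Big[A\prod_{i>j}\chi(y_i)\Big],\qquad a_j=\max|A_j|.$$

Then $\eta=a_0\le a_1\le\dots\le a_t\le1$. Some $j$ therefore has $a_{j-1}/a_j\ge\eta^{1/t}\ge1-\delta/2$.

Fix a maximizer $y^*$ of $|A_{j-1}|$. For a suitable sign, $B(y)=\pm A_j(y^*,y)/a_j$ takes values in $[-1,1]$ and has $\mathbb E[B\chi]\ge1-\delta/2$. Thus $B\chi\ge1/2$ outside a $\delta$ fraction of inputs.

By Hoeffding's inequality and a union bound, some list of $\operatorname{poly}(n)/\eta^2$ tuples $y_{>j}$ approximates $B(y)$ to within $1/4$ for all $y$ simultaneously. Hard-wire this list and its signs. Repeated runs of the circuit then compute $\chi(y)$ with exponentially small error outside a $\delta$ fraction of inputs.

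To decide $u\in\{0,1\}^n$, pick a uniform $v\in\mathbb F^n$, evaluate $\hat{\mathcal L}(u+\tau v)$ at $n+1$ nonzero values of $\tau$, and interpolate at $\tau=0$. Each point is uniform, so the probability of meeting a bad input is at most $(n+1)w\delta=1/10$. ∎

### A cyclic computation

**Lemma B.2 (Cyclic program).** *Let $f$ be computable in polynomial space. There is a polynomial-time constructible circuit $W=g_{T-1}\cdots g_0$ of NOT, CNOT and Toffoli gates, with $T\ge3$. It acts on an input $x$, a bit $b$, a counter modulo $R=2^r$, a bit $v$ and a workspace, and has the following properties.*

(i) *The registers $x,b$ are used only as controls, and $v$ only as a target.*

(ii) *$W^j(x,b,0,v,0)$ has counter value $j\bmod R$.*

(iii) *For $R/2\le j\le R$,*
$$W^j(x,b,0,v,0)=\big(x,\ b,\ j\bmod R,\ v\oplus[b=f(x)],\ 0\big).$$

*Proof.* Let $\mathrm{next}$ be the transition map on $S$-bit configurations of a machine for $f$. We may assume that it fixes halting configurations and that the machine halts within $2^S$ steps.

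Take configuration registers $y_{\rm in},y_{\rm out},y_1,\dots,y_S$. Let $B_0(a,a')$ be the instruction $y_{a'}\leftarrow y_{a'}\oplus\mathrm{next}(y_a)$. Following Bennett [13], let $B_j(a,a')$ be the sequence

$$B_{j-1}(a,j),\quad B_{j-1}(j,a'),\quad B_{j-1}(a,j).$$

Suppose that $a,a'\notin\{1,\dots,j\}$ and that $y_1,\dots,y_j$ start at zero. By induction, the $3^j$ instructions of $B_j(a,a')$ add $\mathrm{next}^{2^j}(y_a)$ to $y_{a'}$ and restore all other registers.

Our program adds the initial configuration to $y_{\rm in}$, runs $B_S(\mathrm{in},\mathrm{out})$, and flips $v$ if the output in $y_{\rm out}$ equals $b$. It then runs $B_S(\mathrm{in},\mathrm{out})$ again and clears $y_{\rm in}$. Pad these $2\cdot3^S+3$ instructions with idle ones to a power of two $R$ that is at least twice as large.

Instruction number $c$ can be found in polynomial time from a ternary expansion. It adds to one register an efficiently computable function of the others. Let $W$ execute the instruction selected by the counter and then increment the counter. The usual compute–copy–uncompute construction realizes $W$ with clean ancillas, which we include in the workspace. ∎

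### The hard pair

*Proof of Theorem 2.* Apply Lemma B.2 to the function $f$ of Lemma B.1. Add $T$ clock qubits indexed by $\mathbb Z_T$, and let $|\hat t\rangle$ have a single $1$ in position $t$. Let $N$ be the total number of qubits. Define

$$K_t=\tfrac1{\sqrt2}\big(|10\rangle_{t,t+1}\otimes\mathbb I-|01\rangle_{t,t+1}\otimes g_t\big),\qquad H=\sum_{t\in\mathbb Z_T}K_tK_t^\dagger,\qquad\sigma=\frac{4H}{T2^N}.$$

Each $K_tK_t^\dagger$ is a projector of trace $2^N/4$ that acts on at most five qubits. This proves property 2.

Next, listing the registers in the order clock, $(x,b)$, counter, $v$, workspace, put

$$|\phi_{x,b}\rangle=|\hat0\rangle\,|x,b\rangle\,\big(|1\rangle|+\rangle^{\otimes(r-1)}\big)\,|-\rangle\,|0\rangle .$$

The counter is in uniform superposition over $R/2,\dots,R-1$. With $x$ and $b$ uniform, define

$$\rho=\mathbb E_{x,b}\,|\phi_{x,b}\rangle\langle\phi_{x,b}|,\qquad\tilde\rho=\mathbb E_x\,|\phi_{x,f(x)}\rangle\langle\phi_{x,f(x)}|.$$

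Property 1 is immediate.

*Invariant cycles.* Fix $x,b$. Reading gate and clock indices modulo $T$, set

$$u_j=|\hat j\rangle\otimes g_{j-1}\cdots g_0|x,b,0,-,0\rangle.$$

The vectors $u_0,\dots,u_{RT-1}$ are orthonormal. Indeed, any two have different clock values or are images under the same unitary of states with different counter values. Flipping $v$ multiplies $|-\rangle$ by $-1$, so Lemma B.2(iii) gives

$$u_{j+RT}=(-1)^{[b=f(x)]}u_j,\qquad|\phi_{x,b}\rangle=\pm\sqrt{2/R}\sum_{c=R/2}^{R-1}u_{cT}.$$

Use the first identity to extend $u_j$ to all integers $j$. Exactly two terms of $H$ act nontrivially on $u_j$, and

$$Hu_j=u_j-\tfrac12(u_{j+1}+u_{j-1}).$$

The span $\mathcal V_{x,b}$ of the $u_j$ is therefore invariant under $H$. On it, $H$ is the Laplacian of a cycle, with periodic boundary condition if $b\ne f(x)$ and antiperiodic boundary condition if $b=f(x)$.

*The periodic case.* If $b\ne f(x)$, the vector $(RT)^{-1/2}\sum_{j=0}^{RT-1}u_j$ lies in $\ker\sigma$. Its squared overlap with $\phi_{x,b}$ is $1/(2T)$. This case has probability $1/2$ and $T\le N$, which proves property 3.

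*The antiperiodic case.* If $b=f(x)$, the least eigenvalue of $H$ on $\mathcal V_{x,b}$ is $1-\cos\frac{\pi}{RT}\ge2/(RT)^2$. Let $\Pi$ project onto $\bigoplus_x\mathcal V_{x,f(x)}$. This projector commutes with $H\ge0$ and its range contains the support of $\tilde\rho$. Hence

$$\tilde\rho\le\Pi\le\frac{(RT)^2}2H=\frac{R^2T^32^N}8\,\sigma\le2^{3N}\sigma,$$

where we used $T^3\le4^T$ and $r+T\le N$.

*Indistinguishability.* If $\mathcal L\notin\mathsf{BQP/poly}$, choose $I=\{n_1<n_2<\cdots\}$ such that $\mathcal L$ needs more than $n_j^j$ gates at length $n_j$.

The states $\rho$ and $\tilde\rho$ differ only in a classical register, which holds either a uniform $(x,b)$ or $(x,f(x))$. Suppose that a test on $m$ copies distinguishes them with advantage $\eta$. A hybrid argument, with the other $m-1$ samples hard-wired, gives a single-sample distinguisher with advantage $\eta/m$.

Run this distinguisher on $(x,b)$ for a random $b$, and predict $b$ if it accepts and $1-b$ otherwise. Up to a sign, the prediction has correlation at least $2\eta/m$ with $(-1)^f$. By Lemma B.1, $\rho\approx_c\tilde\rho$ on $I$. Lemma A.2 now gives $\underline D\le3N\log2+1/n\le3N$ on $I$. ∎

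*Proof of Theorem 1, $1\Rightarrow3\Rightarrow2$ and $1\Rightarrow4\Rightarrow2$.* Take the states of Theorem 2 for a hard language. Put $\delta=n^{-c}/(6N)$ and $L=4N(n^c+1)/\delta$, and define

$$\sigma'=(1-e^{-L})\sigma+e^{-L}\rho,\qquad\rho'=(1-\delta)\sigma'+\delta\rho,\qquad\tilde\rho'=(1-\delta)\sigma'+\delta\tilde\rho.$$

The pair $(\rho',\sigma')$ has polynomial complexity and satisfies $\rho'\le e^L\sigma'$. Measuring $P$ gives

$$D(\rho'\|\sigma')\ge\operatorname{Tr}[P\rho']\log\frac1{\operatorname{Tr}[P\sigma']}-\log2\ge\frac{\delta L}{4N}-\log2\ge n^c. \tag{2}$$

An efficient channel maps $(\rho,\tilde\rho)$ to $(\rho',\tilde\rho')$, so $\rho'\approx_c\tilde\rho'$ on $I$. Convexity and $\tilde\rho\le2^{3N+1}\sigma'$ give $D(\tilde\rho'\|\sigma')\le3N\delta=n^{-c}/2$. Lemma A.2 proves item 3.

For item 4, take $c=1$ and use at index $n$ the pair constructed for index $\lfloor n^{1/a}\rfloor$, where $a$ is a large integer. Then $D_{\max}\le^*n^\gamma$, and indistinguishability holds on $\{j^a:j\in I\}$. Lemma A.2 again gives a gap. Items 3 and 4 each imply item 2. ∎

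*Proof of Corollary 4.* Let $M=N^a$ with $a$ a large integer. By the quantum Gilbert–Varshamov bound [21], there is a stabilizer code with $N$ logical and $M$ physical qubits that corrects $M/20$ errors. Its encoder has polynomial size. Let $\Phi$ be the encoder followed by the noise. Then $\Phi[\sigma]\ge(p/2)^M\mathbb I$, so $(\Phi[\rho],\Phi[\sigma])$ is regular.

We have $\Phi[\rho]\approx_c\Phi[\tilde\rho]$ on $I$ and $\Phi[\tilde\rho]\le2^{3N}\Phi[\sigma]$. Hence $\underline D\le3N\le M^\gamma$ on $I$.

By Hoeffding's inequality, more than $M/20$ qubits are hit with probability at most $e^{-M/400}$. An unbounded observer can decode and measure $P$. This accepts $\Phi[\rho]$ with probability at least $1/(8N)$ and $\Phi[\sigma]$ with probability at most $e^{-M/400}$. As in Eq. (2), $D\ge M/(3200N)-\log2\ge^*M^{1-\gamma}$. ∎

## Appendix C: Optimal tests from polynomial space

An optimal test acts on a quantum input and must be exponentially accurate. The inclusion $\mathsf{PSPACE}\subseteq\mathsf{BQP/poly}$, however, only concerns classical inputs. We connect the two using the dimension reduction of Ref. [15], whose short proof we recall.

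**Proposition C.1 (Dimension reduction [15, Section 4]).** *Let $V=\begin{pmatrix}A&B\\C&Q\end{pmatrix}$ be a unitary of order $d\le2^N$, where $Q$ has order $s<d$ and $\|Q\|\le3/4$. Fix $K\ge1$ and $b$ with $2^b>K2^{NK}$. Put $\mathcal G=\mathbb Z_{2^b}^{K+1}$ and $v_i=(1,i,\dots,i^K)$. For $z\in\mathcal G$, let $Z=\operatorname{diag}(e^{2\pi\mathrm i\,v_i\cdot z/2^b})_{i=1}^s$ and*

$$F_z=A+BZ(\mathbb I-QZ)^{-1}C,$$

$$E_z=\begin{pmatrix}\mathbb I\\\sum_{j=0}^{K-1}Z(QZ)^jC\end{pmatrix},\qquad R_z=\begin{pmatrix}\mathbb I\\\sum_{j=0}^{K-1}(Z^\dagger Q^\dagger)^jZ^\dagger B^\dagger\end{pmatrix}.$$

*Define $\mathcal F=\sum_z|z\rangle\langle z|\otimes F_z$ and $\mathcal E=|\mathcal G|^{-1/2}\sum_z|z\rangle\otimes E_z^\dagger$, and define $\mathcal R$ from $R_z$ in the same way. Then:*

(i) *Each $F_z$ is unitary, and $\|\mathcal F\mathcal E-\mathcal RV\|\le8(3/4)^K$.*

(ii) *$\mathcal E^\dagger\mathcal E$ and $\mathcal R^\dagger\mathcal R$ lie between $(1-(3/4)^{2K})\mathbb I$ and $\mathbb I$.*

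(iii) *After a Fourier transform over $\mathcal G$, each row of $\mathcal E$ and of $\mathcal R$ is supported on a list of at most $K$ columns. The list can be computed from the row index in polynomial space.*

*Proof.* Let $E_\infty,R_\infty$ be the untruncated series and $X=(\mathbb I-QZ)^{-1}C$. Then $VE_\infty=\binom{F_z}X$. Comparing Gram matrices shows that $F_z$ is unitary.

With $Y=XF_z^\dagger$ we get $V^\dagger\binom{\mathbb I}Y=E_\infty F_z^\dagger$. The lower block reads $B^\dagger+Q^\dagger Y=ZY$, so $\binom{\mathbb I}Y=R_\infty$. Thus $F_zE_\infty^\dagger=R_\infty^\dagger V$. Each truncation costs at most $4(3/4)^K$, which proves (i).

Averaging $E_zE_z^\dagger$ over the first coordinate of $z$ removes all products of terms of different degree. Since $CC^\dagger=\mathbb I-QZ(QZ)^\dagger$, the remaining lower block telescopes to $\mathbb I-Z(QZ)^K((QZ)^K)^\dagger Z^\dagger$. The same argument applies to $R_z$, using $B^\dagger B=\mathbb I-Q^\dagger Q$. This proves (ii).

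The first $d-s$ columns contribute only at frequency zero, with one entry per row. Every monomial in column $d-s+i$ is a product of between $1$ and $K$ phases, including the phase of $i$. Up to a fixed sign, its frequency lists the power sums of the indices involved, without wrap-around. By Newton's identities, these determine the multiset of indices. Exhaustive search finds this multiset in polynomial space, which proves (iii). ∎

**Lemma C.2 (Exponentially precise synthesis).** *Assume $\mathsf{PSPACE}\subseteq\mathsf{BQP/poly}$. Let $U_y$ be unitaries on $N=\operatorname{poly}(|y|)$ qubits, whose entries one algorithm computes to $t$ bits in space $\operatorname{poly}(|y|,t)$. Then there are circuits $\mathsf C$ of size $\operatorname{poly}(|y|,r)$ with*

$$\big\|\mathsf C(|\psi\rangle|0\rangle)-(U_y|\psi\rangle)|0\rangle\big\|\le2^{-r}$$

*for all unit vectors $\psi$.*

*Proof.* We follow the recursion of Ref. [15] and make all of its choices in polynomial space. By the assumption, majority voting and uncomputation evaluate any polynomial-space function with polynomial output length coherently, with exponentially small error.

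*Step 1: a contracting block from a short seed.* Put $a=N+1$, and let $U$ be a unitary of order $d$ with $256a^2<d\le2^N$. Let $q$ be the largest power of two at most $d$, and set

$$s=\lfloor q/(128a^2)\rfloor\ge d/(512a^2).$$

Let $\mathsf H$ be the Hadamard transform on the first $q$ coordinates, and let $S_1,S_2$ be diagonal sign matrices on them. All three act as the identity on the other coordinates. Draw each sign matrix from a $2a$-wise independent family, which requires a seed of $O(N^2)$ bits.

The leading $s\times s$ block of $\mathsf HS_1US_2\mathsf H$ is $Q=J^\dagger S_1U_0S_2J$. Here $U_0$ is the leading $q\times q$ block of $U$, and $J$ consists of the first $s$ columns of the $q\times q$ Hadamard matrix.

Each entry of $U_0S_2J$ is a sign sum with variance at most $1/q$. By Khintchine's inequality, its $2a$th absolute moment is at most $(2a/q)^a$. There are at most $4^a$ entries, so for some seed all entries have squared modulus at most $8a/q$. Fix this $S_2$.

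Now $Q=\sum_i\varepsilon_ij_i^\dagger c_i$, where $\varepsilon_i$ are the signs of $S_1$, and $j_i,c_i$ are the rows of $J$ and $U_0S_2J$. We have $\|j_i\|^2=s/q$ and $\|c_i\|^2\le8as/q$. The Hermitian dilations $X_i$ of $j_i^\dagger c_i$ therefore satisfy $\|\sum_iX_i^2\|\le8as/q$. The matrix Khintchine inequality [22] gives

$$\mathbb E\|Q\|^{2a}\le\mathbb E\operatorname{Tr}\Big(\sum_i\varepsilon_iX_i\Big)^{2a}\le2s\Big(2a\Big\|\sum_iX_i^2\Big\|\Big)^a\le\Big(\frac{32a^2s}q\Big)^a\le4^{-a}.$$

Both moment computations use only $2a$-wise independence. Some pair of seeds thus gives $\|Q\|\le1/2$.

The quantity $(\operatorname{Tr}(Q^\dagger Q)^{4N})^{1/(8N)}$ approximates $\|Q\|$ within a factor $2^{1/8}$. We can therefore enumerate the seeds and take the first pair for which a computation at fixed polynomial precision certifies $\|Q\|\le3/4$. This is a deterministic choice. A cyclic shift of the indices moves $Q$ to the lower corner. Call the resulting unitary $V$.

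*Step 2: the recursion stays in polynomial space.* Fix $K\ge256a^2$, polynomial in $N$ and $r$. Start from $U_y$ and apply Step 1 and Proposition C.1. This gives unitaries $F_z$ of order $d-s$. Repeat for each of them, retaining $z$ as a label, and stop when the order is at most $256a^2$. There are $O(N^3)$ levels, so all labels have polynomial length.

Because $\|Q\|\le3/4$, the map $V\mapsto F_z$ has a constant Lipschitz bound near $V$ in operator norm. To compute an entry of $F_z$ to $t$ bits, it thus suffices to know the entries of $V$ to $t+O(N)$ bits. We then sum $O(t)$ terms of the Neumann series by enumerating paths.

Each level uses polynomial space in addition to its calls to the previous level, and the required precision grows only additively. Hence the seeds and the entries at every level are computable in polynomial space from $y$ and the labels. The same holds for the entries of $\mathcal E$ and $\mathcal R$ in the Fourier basis.

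*Step 3: row-sparse near-isometries.* Let $\mathcal T$ be a matrix with polynomial-space computable entries, singular values in $[1-\eta,1]$, and row lists as in Proposition C.1(iii). Enlarge the input register and pad each list to exactly $K$ distinct indices.

Controlled on the input index $i$, prepare a state whose flagged part is the column $\sum_u\mathcal T_{ui}|u\rangle$. Conditional rotations do this with exponentially small error [23]. Their angles are computable in polynomial space once the entries are rounded.

Next, controlled on $u$, undo the preparation of the uniform superposition over its list. The block in which the flag is set and the input register is zero is then $\mathcal T/\sqrt K$, up to the preparation error. One further rotation changes the prefactor to $\sin\theta$, where $\theta=\pi/(4K+2)$.

Choose the preparation error to be at most $\eta$. The singular values of the block are then $\sin\theta'$ with $\theta'=\theta(1+O(\eta))$. After $K$ rounds of oblivious amplitude amplification [24], each angle is $(2K+1)\theta'=\pi/2+O(\eta)$. This implements $\mathcal T$ with error $O(\eta)$ and clean ancillas. The construction works coherently in any labels.

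*Step 4: assembly.* To implement $V$, apply the circuit for $\mathcal E$, then the circuit for $\mathcal F$ supplied by the next level, and then the inverse of the circuit for $\mathcal R$. By Proposition C.1, this adds $O((3/4)^K)$ to the error. Undoing the signs, Hadamard transforms and shifts gives $U$.

At the last level every row has at most $K$ entries, so Step 3 applies directly. Each level calls the next one exactly once, so both sizes and errors add. A sufficiently large polynomial $K$ gives total error $2^{-r}$. ∎

**Proposition C.3 (Efficient Neyman–Pearson tests).** *Assume $\mathsf{PSPACE}\subseteq\mathsf{BQP/poly}$. Let $\rho,\sigma$ have polynomial complexity, let $0\le\lambda\le e^{\operatorname{poly}(n)}$, and put $\Delta=\rho-\lambda\sigma$. Some effect $\Lambda$ of polynomial complexity satisfies $\operatorname{Tr}[\Lambda\Delta]\ge\operatorname{Tr}\Delta_+-2^{-n}$.*

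*Proof.* Let $d$ be the dimension and $\kappa=2^{-n}/(4d)$. Round $\lambda$ and the gates of both preparation circuits to polynomially many bits, and call the resulting string $y$. It defines a Hermitian matrix $\Delta'$ with $\|\Delta-\Delta'\|_1\le\kappa$. The entries of $\Delta'$ are path sums and can be computed in polynomial space. Consider the unitary

$$U_y=\begin{pmatrix}\Delta'&\kappa\\\kappa&-\Delta'\end{pmatrix}(\Delta'^2+\kappa^2)^{-1/2}.$$

Its entries are also computable in polynomial space. To see this, choose $M=2^{\operatorname{poly}(|y|)}\ge\|\Delta'\|+\kappa$ and put $Y=\mathbb I-(\Delta'^2+\kappa^2)/M^2$. Then

$$(\Delta'^2+\kappa^2)^{-1/2}=\frac1M\sum_{j\ge0}\binom{2j}j4^{-j}Y^j,\qquad0\le Y\le1-\frac{\kappa^2}{M^2}.$$

Exponentially many terms give exponential precision. Recursive squaring computes $Y^j$ with polynomial recursion depth, at a cost of $O(\log d)$ extra bits of precision per level.

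A Hadamard test of $U_y$, with the block qubit in $|0\rangle$, realizes the effect

$$\Lambda_0=\tfrac12\big(\mathbb I+\Delta'(\Delta'^2+\kappa^2)^{-1/2}\big).$$

Since $t^2/\sqrt{t^2+\kappa^2}\ge|t|-\kappa$, we have $\operatorname{Tr}[\Lambda_0\Delta']\ge\operatorname{Tr}\Delta'_+-d\kappa$. Hence $\operatorname{Tr}[\Lambda_0\Delta]\ge\operatorname{Tr}\Delta_+-3d\kappa$.

Finally, implement controlled-$U_y$ by Lemma C.2 with error $\kappa/(2+2\lambda)$. This changes $\operatorname{Tr}[\Lambda_0\Delta]$ by at most $\kappa$. ∎

*Proof of Theorem 1, $2\Rightarrow1$.* Assume $\mathsf{PSPACE}\subseteq\mathsf{BQP/poly}$. Let $\rho\le e^L\sigma$ be a pair of polynomial complexity with $1\le L\le\operatorname{poly}(n)$. Put $\delta=n^{-c}$, $m=\lceil24L^2n/\delta^2\rceil$ and $\lambda=e^{m(D-\delta)}$.

Apply Proposition C.3 to $\rho^{\otimes m}$ and $\sigma^{\otimes m}$. By Lemma A.1(i), the resulting polynomial-size test satisfies

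$$\alpha+\lambda\beta\le e^{-n}+2^{-n}.$$

Its type I error is exponentially small and its exponent is at least $D-\delta$. By Lemma A.3(i), there is no gap. ∎

## Appendix D: Testing by decoding

We use the XOR lemma of Bostanci, Qian, Spooner and Yuen [25, Corollary 1.3]. Let $\xi^0,\xi^1$ be efficiently preparable with trace distance $1-\operatorname{negl}(n)$, and suppose that efficient circuits distinguish them with advantage at most $\epsilon$. For polynomial $k$, form the uniform mixtures of $\xi^{a_1}\otimes\dots\otimes\xi^{a_k}$ over strings of even and of odd parity. The lemma bounds the advantage between these mixtures by $\epsilon^{k/2}+\operatorname{negl}(n)$. Its reduction is uniform and treats each $n$ separately, so it applies to our circuits on any infinite set.

**Lemma D.1 (Efficient decoding).** *Assume that EFI pairs do not exist. Consider a classical-quantum state of polynomial complexity in which the string $z$ can be recovered from the quantum register with error at most $2^{-n}$. For every $c$, a polynomial-size circuit recovers $z$ with error at most $n^{-c}$ for all large $n$.*

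*Proof.* Let $\xi^a$ consist of the quantum register, a uniform index $i$, and the bit $z_i\oplus a$. These two states have polynomial complexity and trace distance $1-\operatorname{negl}(n)$.

For every $c'$, polynomial-size circuits must distinguish them with advantage $1-n^{-c'}$ for all large $n$. Otherwise there is an infinite set on which no polynomial size suffices, and the XOR lemma with $k=n^{c'+1}$ gives an EFI pair.

Give such a distinguisher a uniform bit in place of $z_i\oplus a$, and add this bit to its answer. The result predicts $z_i$ with error at most $n^{-c'}$ on average over $i$. Apply these predictors in sequence, uncomputing each one after recording its answer. By the quantum union bound [26], the total error is at most $4|z|n^{-c'}$. ∎

**Lemma D.2 (From decoders to exponents).** *Assume that EFI pairs do not exist, and let $\rho$ have polynomial complexity. Let $\Phi_z$, for $z\in\{0,1\}^w$, be channels implemented by one polynomial-size circuit with input $z$, such that $\Phi_z[\sigma]$ does not depend on $z$. Let $\chi$ be the Holevo information of the uniform ensemble $\{\Phi_z[\rho]\}$. For $\delta=n^{-c}$ and every sufficiently large polynomial $m$, there are polynomial-size tests on $m$ copies with $\alpha\le\delta$ and exponent at least $\chi-2\delta$ for all large $n$.*

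*Proof.* Put $\lambda=e^{m(\chi-\delta)}$, and let $k$ be the least integer with $2^{wm-k}\le\lambda$. The test draws a uniform $\mathbf z=(z_1,\dots,z_m)$ and applies $\Phi_{z_i}$ to copy $i$. It also draws a uniform linear map $h:\mathbb F_2^{wm}\to\mathbb F_2^k$. A decoder receives the channel outputs, $h$ and $h(\mathbf z)$. The test accepts if the decoder returns $\mathbf z$.

Under $\sigma$, the channel outputs are independent of $\mathbf z$. For *every* decoder, therefore,

$$\beta\le2^{k-wm}\le2/\lambda.$$

Under $\rho$, let $\xi_{ZB}$ be the joint state of $z$ and $\Phi_z[\rho]$. Then $\xi\le2^w\,\omega\otimes\xi_B$ and $D(\xi\|\omega\otimes\xi_B)=\chi$. For this pair, Lemma A.1(i) gives a projector $\sum_{\mathbf z}|\mathbf z\rangle\langle\mathbf z|\otimes T_{\mathbf z}$ with errors $\alpha'+\lambda\beta'\le e^{-m\delta^2/(24w^2)}$.

Consider the square-root measurement of those $T_{\mathbf z'}$ with $h(\mathbf z')=h(\mathbf z)$. By the Hayashi–Nagaoka inequality [27], its average error is at most

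$$2\alpha'+4\cdot2^{wm-k}\beta'\le4e^{-m\delta^2/(24w^2)}.$$

For large polynomial $m$ this is below $2^{-n}$. Lemma D.1 now supplies an efficient decoder with error $\delta$. ∎

*Proof of Theorem 3.* Suppose first that $\xi^0,\xi^1$ is an EFI pair on $I$. As in Ref. [7], put

$$\rho=\tfrac12\sum_a|a\rangle\langle a|\otimes\xi^a,\qquad\tilde\rho=\tfrac{\mathbb I}2\otimes\tfrac{\xi^0+\xi^1}2.$$

Then $\rho\le2\tilde\rho$, and a hybrid argument gives $\rho\approx_c\tilde\rho$ on $I$. By Pinsker's inequality,

$$D(\rho\|\tilde\rho)=D(\rho\|\omega)-D(\tilde\rho\|\omega)\ge1/3$$

for large $n\in I$. By Lemma A.2, both $(\rho,\tilde\rho)$ and $(\rho,\omega)$ have a gap. This proves (ii) and (iii). Statement (iv) follows with $H=0$.

Now suppose that EFI pairs do not exist. In each case we construct the tests required by Lemma A.3(i).

*Logarithmic max-relative entropy.* Let $\rho\le e^L\sigma$ with $e^L\le\operatorname{poly}(n)$, and choose a polynomial $K=2^w\ge e^L/\delta$. Let $\Phi_z$ put its input in position $z$ out of $K$ and fill the other positions with fresh copies of $\sigma$. Then $\Phi_z[\sigma]=\sigma^{\otimes K}$.

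With $\tau=\mathbb E_z\Phi_z[\rho]$, we have $\chi=D(\rho\|\sigma)-D(\tau\|\sigma^{\otimes K})$. The convex-split estimate [18] reads

$$D(\tau\|\sigma^{\otimes K})\le\log\operatorname{Tr}[\tau^2(\sigma^{\otimes K})^{-1}]=\log\Big(1+\frac{\operatorname{Tr}[\rho^2\sigma^{-1}]-1}K\Big)\le\delta.$$

Lemma D.2 thus gives exponent $D-3\delta$.

*Maximally mixed reference.* Let $\Phi_z$ be conjugation by the Pauli string $z$. Then $\Phi_z[\omega]=\omega$ and $\chi=D(\rho\|\omega)$, so Lemma D.2 applies directly.

*Gibbs reference.* Let $\sigma=e^{-H}/Z$ and $E=\operatorname{Tr}[\rho H]$, and let $J$ be a polynomial bound on the sum of the norms of the terms of $H$. The previous case gives an efficient effect $\Lambda$ on $m\ge J^2/\delta^4$ copies with $\alpha\le\delta$ and $\operatorname{Tr}\Lambda\le e^{m(S(\rho)+2\delta)}$.

Let $H_m$ be the total Hamiltonian of the $m$ copies. Polynomial eigenvalue filtering [24] realizes, with polynomially many gates, a Kraus operator $G=g(H_m)$ with $0\le g\le1$ such that

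$$g(t)\ge1-\delta^2\ \text{ for }t\ge m(E-\delta),\qquad g(t)\le e^{-mJ}\ \text{ for }t\le m(E-2\delta).$$

Use the test $G\Lambda G$. Chebyshev's inequality gives $\operatorname{Tr}[G^2\rho^{\otimes m}]\ge1-3\delta^2$. By the gentle measurement lemma, the type I error is at most $5\delta$.

Moreover, $G\sigma^{\otimes m}G\le Z^{-m}e^{-m(E-2\delta)}\mathbb I$. The exponent is therefore at least $E+\log Z-S(\rho)-4\delta=D(\rho\|\sigma)-4\delta$. ∎

**Remark D.3 (Negligible exponents require cryptography).** Suppose that EFI pairs do not exist, and let $(\rho,\sigma)$ have polynomial complexity. Replacing the input by a fresh $\rho$ with probability $1/2$ maps this pair to $(\rho,\frac{\rho+\sigma}2)$, which has no gap by Theorem 3. Efficient data processing [2] and Pinsker's inequality give

$$\underline D(\rho\|\sigma)\ge^*\tfrac18\|\rho-\sigma\|_1^2-n^{-c}\quad\text{for every }c.$$

If $\rho\le e^L\sigma$ and $D\ge1$, then Lemma A.1(i) with $\delta=1$ shows that $O(L^2)$ copies distinguish the states with constant advantage. Hence $\|\rho-\sigma\|_1=\Omega(L^{-2})$. For a regular pair, $\underline D$ is thus at least inverse-polynomial wherever $D\ge1$.

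## Appendix E: Classical distributions

An *errorless heuristic* for a language $\mathcal L$ and a distribution $\mu$ is a circuit with outputs "yes", "no" and "don't know" [28]. On every input of the relevant length, it gives the wrong answer with probability at most $1/10$. It has *failure mass* $\delta$ if it gives the right answer with probability at least $9/10$ outside a set of $\mu$-measure $\delta$. Majority voting replaces $1/10$ by any $2^{-\operatorname{poly}(n)}$.

We write $\mathsf{DistNP}\subseteq\mathsf{AvgBQP/poly}$ if polynomial-size errorless heuristics with failure mass $n^{-c}$ exist for every $\mathcal L\in\mathsf{NP}$, every samplable $\mu$ and every $c$. All reductions below are classical, so they prove both versions of Theorem 5.

*Proof of Theorem 5.* **Errorless heuristics rule out a gap.** Let $(p,q)$ be a regular pair of samplable distributions. Put $\delta=n^{-c}$, $P=p^{\otimes m}$ and $Q=q^{\otimes m}$, and define

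$$a=e^{-m(S(p)+\delta)},\qquad b=e^{-m(S(p)+D-\delta)}.$$

On the support of $p$, both $-\log p$ and $-\log q$ are polynomially bounded. For large polynomial $m$, Chebyshev's inequality shows that $x\sim P$ satisfies $P(x)\ge a$ and $Q(x)\le b$ with probability at least $1-\delta$.

Amplify the set lower bound protocol [29] and fix its coins. This gives two polynomial-size nondeterministic circuits:

* $N_P$ accepts if $P(x)\ge a$ and rejects if $P(x)\le a/2$.
* $N_Q$ accepts if $Q(x)\ge2b$ and rejects if $Q(x)\le b$.

Acceptance by a given nondeterministic circuit is an $\mathsf{NP}$ problem. Take errorless heuristics for both circuits under $P$, with failure mass $\delta$ and error probability at most $e^{-mD-n}$. The test accepts if they report that $N_P$ accepts and $N_Q$ rejects.

Then $\alpha\le4\delta$ for large $n$. Whenever both reports are true, $Q(x)\le(4b/a)P(x)$. Hence $\beta\le4e^{-m(D-2\delta)}+e^{-mD}$, and Lemma A.3(i) applies.

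**The absence of a gap gives errorless heuristics.** Fix an $\mathsf{NP}$ relation with $\ell$-bit instances and $w$-bit witnesses, and a samplable $\mu$. Let $Y$ be the set of yes-instances, which we may assume to be nonempty. Put $\theta=1-\mu(Y)$, $\eta=n^{-c}$ and $K=\lceil(2\ell+w+4)/\eta\rceil$.

*Step 1: a test that counts no-instances.* Define $q$ as follows. Draw a uniform instance $x$ and a uniform candidate witness. Output $x$ if the witness is valid or if $K$ fair coins all show heads. Otherwise output a special symbol. Then

$$q(x)\ge2^{-\ell-w}\ \text{ on }Y,\qquad q(x)=2^{-\ell-K}\ \text{ off }Y.$$

Thus $(\mu,q)$ is regular and $D(\mu\|q)\ge(\theta K-\ell)\log2$. By Lemma A.3(ii), there is a polynomial-size test on $m\ge2/\eta^2$ samples with $\alpha\le1/2$ and $\beta\le2^{-m(\theta K-\ell-1)}$.

A tuple of instances containing $j$ no-instances has probability at least $2^{-m(\ell+w)-jK}$ under $q^{\otimes m}$. If $j\le(\theta-\eta)m$, the test therefore accepts this tuple with probability at most

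$$2^{m(2\ell+w+1)-\eta mK}\le1/8. \tag{3}$$

*Step 2: certifying no-instances.* Let $B$ be a set of no-instances with $\mu(B)\ge2\eta$, and let $\nu$ be any distribution on $Y$. Obtain $\tilde\mu$ from $\mu$ by replacing each sample in $B$ with a sample from $\nu$. The mass of no-instances under $\tilde\mu$ is at most $\theta-2\eta$. By Chebyshev's inequality and Eq. (3), the test accepts $\tilde\mu^{\otimes m}$ with probability at most $1/4$.

By a hybrid argument, we can fix all but one of its inputs so that the acceptance probability $C(x)$ satisfies

$$\mathbb E_{\mu(\cdot|B)}C-\mathbb E_\nu C\ge\frac1{4m}.$$

This holds for every $\nu$. As in Ref. [30], the minimax theorem gives one mixture of such circuits that works for all $\nu$. By Hoeffding's inequality, an average $\bar C$ of polynomially many of them approximates this mixture to within $1/(32m)$ on every input. Hence

$$\mathbb E_{\mu(\cdot|B)}\bar C\ge\max_Y\bar C+\frac3{16m}.$$

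It follows that $\bar C\ge\max_Y\bar C+1/(8m)$ on at least a $1/(16m)$ fraction of the mass of $B$. Estimating $\bar C$ gives a polynomial-size circuit that answers "no" on these inputs and on no yes-instance, up to exponentially small error.

Start with all no-instances, remove those certified in this way, and repeat. After $O(m\log(1/\eta))$ rounds, the remaining mass is below $2\eta$. Every round uses the same test, so the disjunction of these circuits has polynomial size.

*Step 3: certifying yes-instances.* Steps 1 and 2 apply to every $\mathsf{NP}$ language and every samplable distribution. Answering "yes" unless an instance is refuted thus decides any such problem outside a set of arbitrarily small inverse-polynomial mass.

We now use the search-to-decision reduction of Ref. [31]. For $x\in Y$, a random affine hash $h$ of random output length leaves exactly one witness $y$ with $h(y)=0$, with probability $\Omega(1/w)$. In that case the witness is determined by the $w$ queries asking whether some witness has $h(y)=0$ and $y_i=1$.

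The query distribution $(x,h,i)$ is samplable. Decide it outside mass $\eta/(Cw^2)$, where $C$ is a large constant. By Markov's inequality, for all yes-instances outside a set of $\mu$-mass $\eta$, one attempt finds a witness with probability $\Omega(1/w)$. Repeat polynomially often and answer "yes" only after verifying a witness.

Together with Step 2, this is an errorless heuristic with failure mass at most $3\eta$. ∎
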